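\documentclass[9pt,twocolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\POPS}{\mathrm{POPS}(d,g)}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{Deterministic On-Line Permutation Routing in POPS$(g,g)$ Networks:\\ Conflicts Break the Logarithmic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a $\POPS$ network with $n=dg$ processors and $d=\Theta(g)$ can route every permutation on-line and deterministically in $(\log n)^{2/3}(\log\log n)^{O(1)}$ slots. The best previous bound, obtained from the AKS sorting network, was $O(\log n)$. The algorithm works in the standard model, where a message can be sent to several couplers and a conflict is heard as silence. It uses control messages of $O(\log n)$ bits and fixed tables whose existence is proved by the probabilistic method. We also show that every algorithm that never causes a conflict needs at least $\frac14\log d-3$ slots, even if it is randomized. These results settle two conjectures of Mei and Rizzi on the case $d=\Theta(g)$: conflict-free routing does require $\Omega(\log n)$ slots, but on large networks no optimal deterministic algorithm is conflict-free.
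\end{abstract}

\section{Introduction}

Optical couplers let many processors share one fast broadcast medium. The price is contention, since two messages sent to the same coupler destroy each other. Randomized routing algorithms accept such conflicts and try again, while the known deterministic algorithms for the network studied here are designed to avoid them. We ask whether a deterministic algorithm can gain by causing them.

The Partitioned Optical Passive Stars network $\POPS$~\cite{pops} has $n=dg$ processors, arranged in $g$ groups of $d$. For every ordered pair of groups, a coupler $c(b,a)$ leads from group~$a$ to group~$b$. In one \emph{slot}, each processor sends one message to any subset of the $g$ couplers leaving its group, and listens to one of the $g$ couplers entering it. A coupler with exactly one sender delivers the message to all its listeners. If there are two or more senders, a \emph{conflict} occurs and the listeners hear nothing, exactly as if there were no sender. Time is measured in slots, and local computation is not charged.

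In the \emph{on-line permutation routing problem}, processor~$i$ holds a packet for processor~$\pi(i)$ and initially knows nothing else about the permutation~$\pi$. If $\pi$ is known to all, $2\lceil d/g\rceil$ slots suffice~\cite{mr03}. For the on-line problem with $d=\Omega(g)$, Datta and Soundaralakshmi~\cite{ds03} obtained $O(\frac dg\log g\log\log g)$ deterministic slots, and Rajasekaran and Davila~\cite{rd04} obtained $O(\frac dg+\log g)$ randomized slots. Mei and Rizzi~\cite{mr05} improved these bounds to $O(\frac dg\log g)$ and $O(\frac dg+\log\log g)$, respectively. Their deterministic algorithm simulates the AKS network~\cite{aks} and is, as far as we know, the fastest to date.

Mei and Rizzi single out $d=\Theta(g)$ as the central case. For this case they prove $\Omega(\log n)$ lower bounds for two special classes of deterministic algorithms, the rigid and the two-hops algorithms. They expected the bound to hold much more widely, and stated two conjectures that together would make it unconditional. Call an algorithm \emph{conflict-free} if it causes no conflict on any input.
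\begin{enumerate}
\item[(C1)] Some optimal deterministic on-line routing algorithm is conflict-free.
\item[(C2)] Every deterministic conflict-free on-line routing algorithm needs $\Omega(\log n)$ slots.
\end{enumerate}

We prove (C2) and refute (C1). Our main result, Theorem~\ref{thm:route}, is a deterministic algorithm that runs in
\[
\lceil d/g\rceil\,(\log n)^{2/3}(\log\log n)^{O(1)}
\]
slots whenever $d=\Omega(g)$. This improves on~\cite{mr05} whenever $d$ is also at most polynomial in~$g$. The algorithm makes essential use of sending one message to many couplers. It consults tables that depend only on $d$ and $g$, which we show to exist but do not construct explicitly. Our second result, Theorem~\ref{thm:lower}, is a lower bound of $\frac14\log d-3$ slots for conflict-free algorithms, with no restriction on memory, message length, adaptivity, or coding of packets.

Lenzen~\cite{lenzen} routes deterministically in constant time on the congested clique. There a node sees all of its packets, whereas the packets of a POPS group are spread over processors that each hear one message per slot. Our main task is therefore to bring together, inside a group, the packets with a common key. We may leave gaps between them, as in the padded sorting and semisorting problems, for which fast randomized PRAM algorithms are known~\cite{hr92,bh93}. We need a deterministic solution with nearly linear resources. The new ingredient is a way to use packets that have not yet been told apart to link many equality tests into a single test, whose failure separates some of them. It was suggested by the chains in Hellman's time--memory tradeoff~\cite{hellman}, and it is similar in spirit to amortized equality testing~\cite{fknn}. Other borrowed techniques are credited where they are used.

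\section{A Deterministic Algorithm}

Let $\N_k=\{0,\dots,k-1\}$. Logarithms are binary. Throughout this section $d=\Omega(g)$ and $n$ is large. A \emph{word} has $O(\log n)$ bits, and $\Ot(f)$ stands for $f\cdot(\log\log n)^{O(1)}$. We use the following result on off-line routing.

\begin{theorem}[\cite{mr03}]\label{thm:offline}
A $\POPS$ network can route any permutation known in advance in at most $2\lceil d/g\rceil$ slots.
\end{theorem}

\subsection{A Machine Inside Each Group}

A \emph{machine of size $M$} has $M$ \emph{units}, each of which owns one \emph{cell}. It performs two kinds of \emph{steps}.
\begin{itemize}
\item In a \emph{write}, each unit writes one word to any set of cells. The owner of a cell learns whether it had zero, one, or several writers. If it had one, the owner learns the word.
\item In a \emph{read}, each unit posts a word and then obtains the word posted by a unit of its choice.
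\end{itemize}

\begin{lemma}\label{lem:sim}
For any integer $\lambda\ge1$, all groups can simultaneously simulate one step of their own machines of size $\lambda d$ in $O(\lambda^2\lceil d/g\rceil)$ slots.
\end{lemma}
\begin{IEEEproof}
We first give group~$a$ one private channel for each $b\in\N_g$. The senders use $c(b,a)$. The processor with index $a\bmod d$ in group~$b$ listens to this coupler, and in the next slot repeats what it heard on $c(a,b)$. If $d<g$, the groups take turns in $\lceil g/d\rceil=O(1)$ shifts, so that a processor relays for one group at a time. Thus each group has $g$ channels that behave like couplers from the group to itself, at a cost of $O(1)$ slots per use.

Divide the units into $\lambda$ layers, each with one unit per processor. Divide each layer into batches of at most $g$ units, and give the units of a batch distinct channels. We treat every pair of a layer and a batch in turn.

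For a read, the batch sends and the layer listens. For a write, the layer sends and the batch listens. The write is then repeated with one change: a fixed processor sends a probe on every channel, in place of its own message. A cell has one writer in the layer exactly when the first transmission is heard. It has none exactly when the first transmission is silent and the probe is heard. The owner combines the outcomes over all layers.
\end{IEEEproof}

From now on $m=\Theta(d)$ is a power of two, machines have size $\Ot(m)$, and
\[
L=\log m=\Theta(\log n),\qquad B=\lceil L^{1/3}\rceil .
\]
A computation along a binary tree with $L^{O(1)}$ leaves takes $\Ot(1)$ steps. The maximum or minimum of $k$ words takes $O(1)$ steps with $k^2$ units: compare all pairs, break ties by index, and write to the cells of the losers.

\subsection{A Few Tools}

The first tool is a variant of the approximate prefix sums of Goldberg and Zwick~\cite{gz}, based on the approximate counting of Ajtai and Ben-Or~\cite{abo}. We include a proof because we need accuracy on every interval and a bound on the number of cells.

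\begin{lemma}\label{lem:prefix}
Let $w_1,\dots,w_M$ be non-negative integers of $O(L)$ bits, where $M=\Ot(m)$. In $\Ot(1)$ steps one can compute fixed-point numbers $0=b_0\le\dots\le b_M$ such that, for all $i<j$ and $W=w_{i+1}+\dots+w_j$,
\[
W\le b_j-b_i\le 1.01\,W+0.01 .
\]
\end{lemma}
\begin{IEEEproof}
Assume that $M$ is a power of two, and let $w'_i=1000Mw_i+1$. It suffices to find consecutive intervals, starting at~$0$, of lengths $(1\pm O(1/L))w'_i$. Their endpoints, multiplied by $1.002/(1000M)$, are the required numbers.

\emph{Adding.} We claim that, for some constant $c$, any $k\le M$ positive words can be added within a factor $1\pm L^{-3}$ by $(kL)^c$ units in $\Ot(1)$ steps. Find the maximum $\mu$, round each number to a multiple of $\mu/(kL^4)$, and write the multipliers in unary. It remains to count, within a factor $1\pm L^{-4}$, the ones in a non-zero string of $y=k^2L^4$ bits.

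Consider the following random estimator. For each $p=2^{-j}$, $1\le j\le\lceil\log y\rceil+1$, draw $L^{10}$ sets that contain each position independently with probability~$p$. Record the fraction $f_p$ of these sets that contain no one. Choose $p$ with $0.4\le f_p\le0.9$ and output $\ln f_p/\ln(1-p)$. If there are $N$ ones, then $f_p$ has mean $(1-p)^N$, which lies in $[0.5,0.8]$ for some~$p$. By Hoeffding's inequality, the estimator has the desired accuracy except with probability $e^{-\Omega(L^2)}\le1/(12y)$.

Take a $y\times y$ array of independent estimators. The probability that some string makes $y$ of them err is at most $2^y\binom{y^2}{y}(12y)^{-y}<1$. Fix an array for which this does not happen. On every string, each row has a correct estimator and some row has only correct ones. So the maximum of the row minima is accurate. All the sets are evaluated in one write, with one cell per set, and the fractions are computed along binary trees. This proves the claim.

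\emph{Estimating dyadic blocks.} Let $s_0$ be the least power of two above $L^{2c+3}$. Compute exact prefix sums inside the dyadic blocks of size~$s_0$. Suppose that the weights of the blocks of size $s\ge s_0$ have been estimated. By the claim, we can estimate those of size $ks$ for all powers of two $k\le s^{1/(2c)}$ at once. There are enough units, since there are at most $2L$ values of $k$ and $(kL)^c\le s/(2L)$. After $O(\log L)$ repetitions, the weight of every dyadic block of size at least $s_0$ is known within a factor $1\pm L^{-2}$.

\emph{Dividing.} Give the whole array an interval whose length is its estimate. Let each block larger than $s_0$ divide its interval between its two halves in proportion to their estimates. A block of size $s_0$ receives an interval whose length is its true weight times $1\pm O(1/L)$. Its left endpoint is obtained by composing $O(L)$ affine maps, which the units of the block do along a binary tree, to within $1/m$. Inside the block we interpolate by the exact prefix sums. Rounding errors of $O(1/m)$ are harmless because $w'_i\ge1$.
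\end{IEEEproof}

With weights $0$ and $1$, we obtain three operations on sets of units, each taking $\Ot(1)$ steps.
\begin{itemize}
\item \emph{Counting.} For a set $S$, the integer $\#S=\lfloor b_M\rfloor$ satisfies $|S|\le\#S\le1.02|S|$. Sets lying in separate segments of the array can be counted in this way simultaneously.
\item \emph{Compaction.} Moving $i\in S$ to position $\lfloor b_i\rfloor$ is injective and preserves order. The $k$-th member gets a position between $k$ and $1.02k$, and consecutive members are at distance at most two.
\item \emph{Matching.} If $|S'|\ge4|S|$, the members of $S$ can be given distinct partners in $S'$. Compact both sets. The member of $S$ at position $p$ takes a member of $S'$ at position $2p-1$ or $2p$.
\end{itemize}

In the rest of this subsection there are at most $m$ \emph{items}, held by distinct units. When the items have colors, a set of items is \emph{mixed} if it contains two different colors.

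\begin{lemma}\label{lem:test}
Let each item have a color of $\beta=O(L)$ bits. Consider $N=O(m)$ sets of items, numbered from $1$ to $N$, and suppose that each item knows the sets containing it. In $\Ot(1+N\beta/m)$ steps, every unit $r\le N$ can learn whether set~$r$ is mixed. If so, it learns a bit position where two of the colors differ. Otherwise it learns the common color, if any.
\end{lemma}
\begin{IEEEproof}
Use one cell for each triple of a set, a bit position, and a bit value. Each item writes to the cells that describe it. Treat $\min\{\beta,\lceil m/N\rceil\}$ positions at a time, and collect the outcomes for each set along a binary tree.
\end{IEEEproof}

We call this operation \emph{testing} the sets. The next lemma is a standard union bound, of the kind used for conflict resolution in~\cite{kg}.

\begin{lemma}\label{lem:hash}
Let $U$ be a finite set, $1\le N\le|U|$, and $0<\varepsilon<1$. There are $t=O(\varepsilon^{-1}\log(2|U|/N))$ functions from $U$ to a set of $R=O(N/\varepsilon)$ buckets with the following properties. Under each function, every bucket has at most $\lceil|U|/N\rceil$ preimages. For every $V\subseteq U$ with $|V|\le N$, some function maps $V$ onto at least $|V|-\varepsilon N$ buckets.
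\end{lemma}
\begin{IEEEproof}
Take a random function into $R_0=\lceil2eN/\varepsilon\rceil$ buckets, and expose its values on $V$ one at a time. Let $k=\lfloor\varepsilon N\rfloor+1$. The probability that $k$ elements fall into buckets that are already occupied is at most $\binom{|V|}{k}(N/R_0)^k\le2^{-\varepsilon N}$. There are at most $(e|U|/N)^N$ sets $V$, so $t$ independent functions serve all of them with positive probability. Finally, cut the oversized preimages into pieces. This adds at most $N$ buckets.
\end{IEEEproof}

Note that if $V$ occupies at least $|V|-k$ buckets, then all but at most $2k$ of its elements are alone in their buckets.

\begin{lemma}\label{lem:name}
Let the items hold values from a set $U$ of size $O(m2^B)$, and let $N_0$ be the number of distinct values, which is not known. In $\Ot(1+N_0B/m)$ steps, each value that occurs can be \emph{named}: it gets a unit of its own, which knows the value and is known to all the items holding it.
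\end{lemma}
\begin{IEEEproof}
We may assume $|U|\ge m$. We describe a \emph{trial} that starts with a bound $N\le m$ and names all values if $N_0\le N$. Let $V$ be the set of unnamed values; only their items take part. Each iteration chooses one function of Lemma~\ref{lem:hash}. Every value that is alone in its bucket gets the unit indexed by the iteration and the bucket, and the items find this out by a read. Then $N$ is decreased in a way that preserves $|V|\le N$.

Suppose first that $N\ge m/L^5$. Take $\varepsilon=0.01$, so that $t=O(B)$ and $R=O(N)$. Mark and count the occupied buckets of every function, treating $\lceil m/R\rceil$ functions at a time. Choose the function with the largest count. It occupies at least $(|V|-0.01N)/1.02\ge|V|-0.03N$ buckets. Test its buckets, where the color of a value is its $O(B)$-bit index in the preimage of its bucket. This finds the values that are alone. At most $0.06N$ values remain, and we halve~$N$. The iteration takes $\Ot(1+NB/m)$ steps.

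Suppose now that $N=m/z\ge1$ with $z>L^5$. Take $\varepsilon=z^{-1/5}$. Then $t=O(Lz^{1/5})$ and $R=O(mz^{-4/5})$, so both $tRL$ and $t^2R$ are $O(m)$. Test all buckets of all functions, with the values themselves as colors. Call a value \emph{known} if it is alone under some function. Under the best function at most $2\varepsilon N$ values are not alone, so at most $2\varepsilon N$ values are not known.

Give each of the $tR$ buckets $t$ helper units. If the bucket contains a single value, its helpers look up whether that value is alone under each of the $t$ functions. One write then discards all copies of a known value except the copy for the first function that isolates it. For each function, count the known values that are not alone, and choose the function with the smallest count. At most $2\varepsilon N+1.02\cdot2\varepsilon N$ values remain, and we replace $N$ by $5\varepsilon N$. The iteration takes $\Ot(1)$ steps and raises $z$ to at least $z^{1.1}$.

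The trial stops when $N<1$. It has $O(\log L)$ iterations and takes $\Ot(1+NB/m)$ steps in terms of the initial bound, whether or not that bound is valid. The names it gives are always correct, and one write reveals whether any item is still unnamed. Run separate trials with bounds $m/B,2m/B,4m/B,\dots$, capped at $m$, until one succeeds.
\end{IEEEproof}

\subsection{Splitting Classes}

Consider at most $m$ items, each with a \emph{key} in $\N_m$ and a distinct $L$-bit \emph{identifier}. We maintain a partition of the items into \emph{classes}. It starts as the partition by key, and our goal is to split classes until all of them are singletons. The record of the splits will then put the items in order. Any split is useful, whatever its criterion. The \emph{gain} of a split is the increase in the number of classes, so the total gain is less than~$m$.

Each class has a number, known to its items, and is managed by the unit with that number. The initial classes are numbered by their keys. New classes get the next unused numbers by compaction. Fewer than $2m$ new classes are ever created, so all numbers are $O(m)$. One write tells every class whether it is a singleton. Any collection of classes can be split in two in $\Ot(1)$ steps, provided that each item knows its side.

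Cut the identifiers into $\lceil L/B\rceil$ windows of at most $B$ bits. The algorithm has one \emph{stage} per window, during which the \emph{color} of an item is that window of its identifier. The stage ends when no class is mixed. After the last stage, therefore, all classes are singletons. Let
\[
\tau=m/B .
\]
By Lemma~\ref{lem:test}, we can test $O(\tau)$ sets in $\Ot(1)$ steps. Testing every class in every stage could cost about $L$ steps in total, which is too much.

The idea is to hang classes below the items of other classes, so as to form at most $\tau$ trees, and to test each tree as a whole. If the items at the leaves of a tree have one color, then none of the leaf classes is mixed. Otherwise they disagree on some bit, and the class at a lowest node with a disagreement can be split. If that node is internal, its items simply borrow the bits of the subtrees hanging from them. The difficulty is that a few very large classes may carry most of the forest and yield only a few splits. We do not know the sizes of the classes, so we set such classes aside when they get in the way.

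Formally, a class may carry two labels. It is \emph{open} if it is not yet known to be unmixed in the current stage. It is \emph{fresh} if it may be used as an internal node, and then its items are called fresh as well. Singletons carry neither label. Apart from this, the parts of a split class inherit its labels. Initially all non-singleton classes are fresh, and freshness carries over from stage to stage.

A stage begins by declaring all non-singleton classes open. Let $\mathcal O$ be the current set of open classes and $\Phi$ the current set of fresh items. While $\#\mathcal O>100\tau$, we perform the following \emph{round}.
\begin{enumerate}
\item \emph{Prepare.} If $\#\Phi<\#\mathcal O$, then \emph{refresh}: declare all non-singleton classes fresh. Compact $\mathcal O$, and let $V_0$ consist of the classes at positions at most $\#\mathcal O/6$.

\item \emph{Build.} For $j=0,1,\dots$, as long as $\#V_j>\tau$, do the following. Match the members of $V_j$ to distinct fresh items, their \emph{hosts}. Let $V_{j+1}$ be the set of classes that contain one of these hosts, and let $Z$ be the set of those that contain exactly one. If $\#Z\ge\#V_j/2$, split the host off every class in $Z$ and end the round.

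Otherwise the loop stops at a level $h$ with $\#V_h\le\tau$. Regard the members of $V_j$ as the \emph{nodes} at level $j$ of a forest, in which the parent of a node is the class of its host. A class may occur as a node at several levels. For a node $v$, let $X_v$ be the union of the level-$0$ classes in its subtree.

\item \emph{Descend.} Start with $j=h$ and $C=V_h$. Test the sets $X_v$, $v\in C$, and let $F$ be the set of nodes $v\in C$ with $X_v$ mixed. If $j=0$, go to~4. Otherwise replace $C$ by the set of children of the nodes in~$F$. If $\#C>\tau$, go to~5. Otherwise decrease $j$ and repeat.

\item \emph{Close.} Remove the label ``open'' from the classes in $V_0\setminus F$, and end the round.

\item \emph{Set aside.} Remove the label ``fresh'' from the classes in $F$. Split classes as in Lemma~\ref{lem:split} below, and end the round.
\end{enumerate}

Once $\#\mathcal O\le100\tau$, we \emph{finish} the stage. Compact and test the open classes. Apply Lemma~\ref{lem:name} to the items of the mixed ones, with the pair (class number, color) as the value. This splits every mixed class completely by color.

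\begin{lemma}\label{lem:round}
Let $D=|\mathcal O|$ at the start of a round. The hosts in part~2 exist, and the forest has height at most some $H=O(\log B)$. Parts 1--4 take $\Ot(1)$ steps. If part~4 is reached, it closes at least $D/8$ classes, none of which is mixed.
\end{lemma}
\begin{IEEEproof}
We have $D\ge98\tau$ and $D/7\le|V_0|\le0.17D$. After a refresh $|\Phi|\ge2D$, and without one $|\Phi|\ge D/1.02$. Hence $|\Phi|\ge4|V_0|\ge4|V_j|$, and the matching operation applies.

The hosts write to the cells of their classes, which determines $V_{j+1}$ and~$Z$. If the round continues, then $|Z|<0.51|V_j|$, and so
\[
|V_{j+1}|\le|Z|+\tfrac12\bigl(|V_j|-|Z|\bigr)<0.8\,|V_j| .
\]
Since $|V_0|\le m=B\tau$, the height is $O(\log B)$. Each item of a class in $V_0$ learns all its ancestors by $h$ reads. Each test in part~3 involves at most $\tau$ sets, which we number by compaction, and so takes $\Ot(1)$ steps.

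If $X_v$ is mixed, then so is the set of the parent of~$v$. By induction from the top, $F$ contains every node $v$ of the current level with $X_v$ mixed. Thus no class in $V_0\setminus F$ is mixed. There are at least $D/7-\tau\ge D/8$ such classes.
\end{IEEEproof}

\begin{lemma}\label{lem:split}
In part~5, at least $|F|/(H+1)$ distinct classes can be split in two in $\Ot(1)$ steps.
\end{lemma}
\begin{IEEEproof}
For each $v\in F$, the test has found a bit position on which the colors in $X_v$ disagree. Each item of $X_v$ takes that bit of its color as its \emph{sign}. This is well defined, since the sets $X_v$, $v\in F$, are disjoint. Using two cells per node, each node $u$ in these subtrees learns which signs occur in $X_u$. Call $u$ \emph{critical} if both signs occur in $X_u$, but not in the set of any child of~$u$. One more write per level identifies the critical nodes. The subtree of every $v\in F$ contains at least one.

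A critical node at level $0$ is a class with both signs, and we split it by sign. A critical node at a higher level has a child with only the sign $0$ and a child with only the sign~$1$. Their hosts are distinct items of its class. We split this class into the hosts of the children with sign $1$ and all its other items. Both parts are non-empty, and each item finds its side with $O(1)$ reads.

A class that is critical at several levels uses only the lowest. There are at least $|F|$ critical nodes, and a class occurs at no more than $H+1$ levels.
\end{IEEEproof}

\begin{proposition}\label{pro:refine}
The algorithm splits all classes into singletons in $\Ot(L^{2/3})$ steps.
\end{proposition}
\begin{IEEEproof}
No class is mixed at the end of a stage, by Lemma~\ref{lem:round} and the way the stage is finished. It remains to bound the time. Each round takes $\Ot(1)$ steps, and we count the rounds by the part in which they end.

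A round that ends in part~2 gains $|Z|\ge\tau/3$, because fresh classes are not singletons. There are at most $3B$ such rounds in the whole execution.

Next we bound the number of refreshes. Consider two consecutive refreshes, possibly in different stages. Let $Q\ge98\tau$ be the number of non-singleton classes at the first, and let $\gamma$ be the total gain between the two. At most $\gamma$ of the $Q$ classes are split in this period. By Lemma~\ref{lem:split}, at most $(H+1)\gamma$ classes are set aside. The rest of the $Q$ classes are still fresh, and each has at least two items. There are at most $Q+\gamma$ open classes at the second refresh, so just before it
\[
2\bigl(Q-(H+2)\gamma\bigr)\le|\Phi|<1.02\,(Q+\gamma).
\]
Hence $\gamma=\Omega(\tau/H)$, and there are $O(BH)$ refreshes in all.

In a round that ends in part~5, the hosts of the nodes in $C$ cease to be fresh. These are at least $\tau/2$ distinct items. So at most $2B$ such rounds occur without a refresh in between, and there are $O(B^2H)$ in all.

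Finally, consider a stage in which $r$ rounds end in part~2 or part~5. Each of them at most doubles $|\mathcal O|$. A round that ends in part~4 multiplies $|\mathcal O|$ by at most $7/8$. The stage starts with $|\mathcal O|\le B\tau$, and every round starts with $|\mathcal O|\ge\tau$. So $O(\log B+r)$ rounds of the stage end in part~4. Summing over the stages, the total number of rounds is
\[
O\bigl((L/B+B^2)\log B\bigr)=\Ot(L^{2/3}).
\]

Finishing a stage takes $\Ot(1+N_0B/m)$ steps, where $N_0$ is the number of classes it creates. These numbers add up to less than $2m$, so all the stages are finished in $\Ot(L/B+B)$ steps.
\end{IEEEproof}

\begin{theorem}\label{thm:sort}
Given at most $m$ items with keys in $\N_m$, held by distinct units among the first $m$, a machine of size $\Ot(m)$ can give them distinct positions in $\{1,\dots,2m\}$ deterministically in $\Ot(L^{2/3})$ steps, so that keys are non-decreasing and any key that occurs $k$ times lies within $2k$ consecutive positions.
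\end{theorem}
\begin{IEEEproof}
Use the indices of the units as identifiers, and apply Proposition~\ref{pro:refine}. The classes that existed during the execution form a \emph{history forest}. Its roots are the initial classes, its leaves are the items, and its depth is $\Ot(L^{2/3})$. Each non-root class knows the number of its parent. It also knows a $B$-bit \emph{tag} that distinguishes it from its siblings, namely its side or its color in the split that created it.

We first bring siblings together, in the whole forest at once. Each non-root class starts with the number of its parent as its position. For each bit $x$ of its tag in turn, a class at position $p$ marks cell $2p+x$. The marked cells are compacted, and the class reads its new position. After $B$ repetitions the positions are distinct and siblings are consecutive. By looking at its neighbors, each class learns whether it is the first or the last of its siblings, and if so it informs its parent. Thus a class with $k$ children obtains a \emph{width} $w\le2k$, and its children obtain distinct \emph{offsets} in $\{1,\dots,w\}$.

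Now place the roots in an array in order of key, and expand the array one level at a time. Give each internal class its width as weight, each leaf weight~$1$, and each empty position weight~$0$. Apply Lemma~\ref{lem:prefix}. An internal class at position $p$ is replaced by its children, each at position $\lfloor b_{p-1}\rfloor$ plus its offset. A leaf moves to $\lfloor b_{p-1}\rfloor+1$. These positions are at most $\lfloor b_p\rfloor$, so they are distinct and order is preserved. The total weight is always at most $2m$, so the array keeps length $O(m)$.

After $\Ot(L^{2/3})$ expansions the array holds the items in order of key. A final compaction gives the required positions.
\end{IEEEproof}

\subsection{The Upper Bound}

We now route with five applications of Theorem~\ref{thm:sort}, separated by data movements that do not depend on the input. The pattern is that of Leighton's columnsort~\cite{leighton}.

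\begin{theorem}\label{thm:route}
Let $d=\Omega(g)$. There is a deterministic algorithm that routes any permutation on-line on a $\POPS$ network in $\lceil d/g\rceil(\log n)^{2/3}(\log\log n)^{O(1)}$ slots. Each message consists of $O(\log n)$ bits and at most one packet. The algorithm uses fixed tables that depend only on $d$ and~$g$.
\end{theorem}
\begin{IEEEproof}
Let $q=\lceil\sqrt g\,\rceil$, so that $q^2=O(d)$. Label the groups with distinct pairs in $\N_q\times\N_q$. For every pair $(x,y)$ create a \emph{block}, in row $x$ and column~$y$, which consists of an array of $O(d)$ positions and a machine. If the pair labels a group, that group simulates the block, and its packets start in the array. The remaining blocks start empty and are shared out, $O(1)$ per group. The \emph{target} $(\delta_1,\delta_2)$ of a packet is the label of its destination group.

A \emph{fixed move} is an injective map between positions of blocks that does not depend on the input. Each processor holds $O(1)$ positions. By K\"onig's edge-coloring theorem, a fixed move is a union of $O(1)$ partial permutations of the processors. By Theorem~\ref{thm:offline}, it takes $O(\lceil d/g\rceil)$ slots.

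To \emph{deal along rows} by a key in $\N_q$, each block sorts its packets by Theorem~\ref{thm:sort}, for a suitable $m=\Theta(d)$, and writes them to their new positions. A fixed move then takes position $p$ of block $(x,y)$ to position $(y,\lfloor p/q\rfloor)$ of block $(x,p\bmod q)$. The arrays grow by a constant factor. A block with $k$ packets of some key sends at most $2k/q+1$ of them to any one block. So, if a row holds $K$ packets of that key, each of its blocks ends with at most $2K/q+q$. Dealing along columns is symmetric.

Deal by $\delta_1$ along rows and then along columns. Fix a value of $\delta_1$, and let $K_x$ be the number of packets with this value that start in row~$x$. Since $\sum_xK_x\le qd$, each block ends with at most
\[
\frac2q\sum_{x\in\N_q}\Bigl(\frac{2K_x}q+q\Bigr)+q\le\frac{4d}q+3q
\]
of these packets. Let $r=2\lceil4d/q+3q\rceil$, so that $qr=O(d)$. Sort again by $\delta_1$, and write the packet at position $p$ to position $(\delta_1,p\bmod r)$ of its block. These positions are distinct, because the packets of one key lie within $r$ consecutive positions. A fixed move takes position $(\delta,s)$ of block $(x,y)$ to position $(x,s)$ of block $(\delta,y)$. Now every packet is in its target row.

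Each row holds at most $d$ packets with a given value of~$\delta_2$. After dealing by $\delta_2$ along rows, each block holds at most $2d/q+q$ of them. Sort by $\delta_2$, write the packet at position $p$ to position $(\delta_2,p\bmod r)$, and move position $(\delta,s)$ of block $(x,y)$ to position $(y,s)$ of block $(x,\delta)$. Now every packet is in its destination group. Since the destinations are distinct, one more write delivers all the packets.

We have used $\Ot(L^{2/3})$ steps of machines of size $\Ot(d)$, and $O(1)$ fixed moves. Lemma~\ref{lem:sim} gives the claimed time. The tables hold the estimators of Lemma~\ref{lem:prefix}, the functions of Lemma~\ref{lem:hash}, and the schedules of the fixed moves.
\end{IEEEproof}

\section{A Lower Bound}

\subsection{Conflict-Free Algorithms}

In this subsection $d$ and $g$ are arbitrary, and memory and messages are unbounded. Each packet carries one bit of payload. We only require that each processor finally outputs the payload addressed to it.

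The \emph{state} of a processor at time $t$ consists of its input and of what it has heard in the first $t$ slots. It determines what the processor does in the next slot. The state of a coupler at time $t\ge1$ is the message it delivers in slot~$t$, or silence. As in~\cite{mr05}, we view the network as a digraph whose \emph{vertices} are the processors and the couplers. It has $2ng$ arcs.

The proof has two parts. First, without conflicts, states are described by polynomials of low degree, as in the lower bounds for CREW PRAMs of Dietzfelbinger, Kuty{\l}owski, and Reischuk~\cite{dkr}. So a vertex can notice only a few disjoint transpositions; this is the notion of sensitivity studied in~\cite{dfllv}. Second, a counting argument in the spirit of Borodin and Hopcroft~\cite{bh85} shows that such vertices cannot connect all pairs of processors.

\begin{fact}[Nisan and Szegedy~\cite{ns}]\label{fact:ns}
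Let $f:\{0,1\}^s\to\{0,1\}$ be $0$ at the origin and $1$ at every unit vector. If $f$ agrees with a real polynomial of degree at most $\Delta$, then $s\le2\Delta^2$.
\end{fact}

The \emph{base input} is the identity permutation with all payloads~$0$. For $i\ne k$, an \emph{$\{i,k\}$-change} is an input in which $i$ and $k$ send to each other, with arbitrary payloads, while all other processors have their base inputs. A change \emph{affects} a vertex at time $t$ if the state of the vertex at time $t$ differs from its state on the base input.

\begin{lemma}\label{lem:cover}
Consider a deterministic conflict-free algorithm, correct or not, that runs for $T$ slots. For every vertex $v$ there is a set $K_v$ of at most $7\cdot4^T$ processors such that, if some $\{i,k\}$-change ever affects $v$, then $i\in K_v$ or $k\in K_v$. Moreover, $v\in K_v$ if $v$ is a processor.
\end{lemma}
\begin{IEEEproof}
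Fix $v$ and $t$. Take a maximal family of disjoint pairs $\{i_1,k_1\},\dots,\{i_s,k_s\}$, each with a change that affects $v$ at time~$t$. For $z\in\{0,1\}^s$, apply to the base input the changes with $z_j=1$. The result is a legal input, and the input of each processor depends on at most one coordinate of~$z$.

We claim that the indicator of any given state of any vertex at time $t'$ has degree at most $2^{t'}$ in~$z$. This holds for the processors at time~$0$. Suppose that it holds for the processors at time~$t'$. In slot $t'+1$ a coupler has at most one sender. So the indicator that it delivers a given message is a sum of indicators of processor states at time~$t'$, and the indicator of silence is one minus such a sum. Both have degree at most $2^{t'}$. The indicator of a processor state at time $t'+1$ is the product of the indicator of its previous state and the indicator of a state of the coupler it listens to. Its degree is at most $2^{t'+1}$, which proves the claim.

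Apply Fact~\ref{fact:ns} to the indicator that the state of $v$ at time $t$ differs from its base state. We get $s\le2\cdot4^t$. By maximality, the $2s$ processors of the family meet every pair with a change that affects $v$ at time~$t$. Let $K_v$ be the union of these sets over $t\le T$, together with $v$ if $v$ is a processor. Then $|K_v|\le1+\sum_{t=0}^T4^{t+1}\le7\cdot4^T$.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Any conflict-free algorithm for on-line permutation routing on a $\POPS$ network needs at least $\frac14\log d-3$ slots in the worst case. This also holds for randomized algorithms that never cause a conflict and are correct on each input with probability at least $2/3$.
\end{theorem}
\begin{IEEEproof}
We may assume $n\ge2$. Let the algorithm run for $T$ slots. For $i\ne k$ and $x\in\{0,1\}$, let $I^x_{ik}$ be the $\{i,k\}$-change in which $i$ has payload $x$ and $k$ has payload~$0$. Call the ordered pair $(i,k)$ \emph{good} if the algorithm is correct on both $I^0_{ik}$ and $I^1_{ik}$. Each pair is good with probability at least $1/3$. Fix the random choices so that at least $n(n-1)/3$ pairs are good. Take the sets $K_v$ of Lemma~\ref{lem:cover}, and let $\kappa=7\cdot4^T$.

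Let $(i,k)$ be good, and compare the executions on $I^0_{ik}$ and $I^1_{ik}$. Only the state of $i$ differs at time $0$, and the state of $k$ differs at time~$T$. When the state of a processor first differs at a positive time, that processor has listened to the same coupler in both executions, and the state of the coupler differs. When the state of a coupler differs, the previous state of one of its source processors differs. Going back in time, we find a directed walk from $i$ to $k$ on which every vertex behaves differently in the two executions. Each such vertex $v$ is affected by at least one of the two changes, so $K_v$ contains $i$ or~$k$.

Let $v$ be the first vertex of the walk with $k\in K_v$. It exists because $k\in K_k$. Either $v=i$, or the preceding vertex $u$ has $i\in K_u$. At most $n\kappa$ pairs $(i,k)$ have $k\in K_i$. For each arc $(u,v)$, at most $\kappa^2$ pairs have $i\in K_u$ and $k\in K_v$. Therefore
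\[
\frac{n(n-1)}3\le n\kappa+2ng\kappa^2\le3ng\kappa^2 .
\]
It follows that $49\cdot16^T=\kappa^2\ge d/18$, and so $T\ge\frac14\log d-3$.
\end{IEEEproof}

\subsection{The Separation}

\begin{corollary}\label{cor:sep}
Let $d=\Theta(g)$. The best deterministic conflict-free algorithm for on-line permutation routing on a $\POPS$ network takes $\Theta(\log n)$ slots, whereas $(\log n)^{2/3}(\log\log n)^{O(1)}$ deterministic slots suffice when conflicts are allowed. Hence (C2) is true, and (C1) is false even if optimality is meant up to a constant factor.
\end{corollary}
\begin{IEEEproof}
Sorting the packets by destination with the AKS network, with each comparator stage routed off-line as in~\cite{mr05}, is conflict-free and takes $O(\log n)$ slots. The other bounds are Theorems~\ref{thm:lower} and~\ref{thm:route}.
\end{IEEEproof}

For $d=\Theta(g)$, routing is also strictly easier than exact sorting. A CRCW PRAM with polynomially many processors and unrestricted local computation simulates a slot in constant time, and sorting $n$ bits reveals their parity. Such a PRAM needs $\Omega(\log n/\log\log n)$ time for parity~\cite{bh89}. Exact sorting on a POPS network thus needs that many slots, which is why Theorem~\ref{thm:sort} leaves gaps.

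\section{Conclusion}

On a $\POPS$ network with $d=\Theta(g)$, on-line permutation routing without conflicts takes $\Theta(\log n)$ slots, with or without randomization. With conflicts, $(\log n)^{2/3}(\log\log n)^{O(1)}$ deterministic slots are enough.

We have not determined the exact deterministic complexity. We prove no lower bound for algorithms that cause conflicts, and we do not know whether they can match the $O(\log\log n)$ randomized bound of~\cite{mr05}. The exponent $2/3$ comes from balancing $L/B$ stages against about $B^2$ rounds that set classes aside. Reducing the number of these rounds to about $B$ would give the exponent~$1/2$. The hidden constants of our algorithm are large, and an explicit construction of its tables remains open.

\end{document}
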